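# How Far Can the Deterministic Linear Program for Choice-Based Revenue Management Be Refined? Sharp Limits at Large Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how tightly the optimal expected revenue can be bounded, and how much of it can be collected, in polynomial time under customer choice. We assume stationary Poisson arrivals, substitutable choice, a tractable static assortment problem and unit capacity consumption. If every itinerary uses one flight and every flight has at least $c$ seats, then the worst-case relative error of the deterministic linear program is asymptotic to $1/\sqrt{2\pi c}$. We show that replacing its capacities with independent gamma random variables gives a tighter upper bound. We construct a policy whose relative gap to this bound is at most $(\sigma+o(1))/\sqrt{2\pi c}$ as $c\to\infty$, where $\sigma=0.4737\ldots$ solves $1-2\sigma=e^{-2-2\sigma}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time bound or policy achieves a smaller constant. If itineraries use up to $L$ legs, then the relative error of the deterministic linear program is at most $\sqrt{2\ln(L+1)/c}$. Under the same complexity hypothesis, we show that this is asymptotically the best possible when first $c$ and then $L$ tend to infinity.

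**Keywords:** revenue management; linear program; customer choice; hardness of approximation

## 1. INTRODUCTION

The dynamic program for network revenue management is too large to solve, and most methods begin by replacing it with a deterministic linear program. When customers choose among the offered itineraries, this is the linear program of Gallego et al. [9] and Liu and van Ryzin [15]. Its value is an upper bound on the optimal expected revenue, and its solution suggests which itineraries to offer. The price of ignoring randomness is a relative error that can be of order $1/\sqrt c$ when the legs have $c$ seats.

Kunnumkal and Topaloglu [13] refine this linear program by dualizing the capacity availability constraints of the dynamic program. In their experiments, the refinement gives tighter bounds and better policies. They also show that neither linear program dominates the other and that the two agree to first order as the capacities grow. This leaves a basic question open. How much of the error can a tractable refinement provably remove?

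In this article, we answer the question to leading order for parallel flights and for networks with long itineraries. On parallel flights, a little more than half of the worst-case error can be removed, and it is NP-hard to remove more. On networks with long itineraries, it is NP-hard to remove any fixed fraction of it.

Our refinement moves the randomness from the demand to the capacities. Under any policy, the cumulative demand rate that a flight with $c$ seats absorbs before selling out is a gamma random variable with shape $c$. On parallel flights, these variables are independent, however the customers substitute. Using them as capacities gives an upper bound. It also shows that an optimal policy must be able to speed up some flights and slow down others by amounts of order $\sqrt c$. Our policy uses this flexibility to steer the inventories toward their targets. The hardness proof builds instances in which a polynomial-time method can find no other flexibility.

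Several lines of work are related. Zhang and Adelman [22] use affine value function approximations, and Kunnumkal and Talluri [12] show that these tighten the deterministic bound by a factor of at most $1+1/c$. For stationary arrivals and general substitutable choice on parallel flights, the best large-capacity guarantee that we know of is $1-e^{-c}c^c/c!\approx1-1/\sqrt{2\pi c}$; see Ma et al. [16]. Jasin and Kumar [10] obtain bounded revenue loss under nondegeneracy, and Li et al. [14] do so without it under the logit model. Their constants depend on the instance, whereas our guarantees are uniform in the number of flights. Talluri and van Ryzin [20] and Kunnumkal [11] randomize the demand side of the linear program. Exponential capacities go back to Mehta and Panigrahi [17] in online matching, and Dütting et al. [6] sample hindsight solutions over exponential job sizes to obtain the optimal ratio for unweighted stochastic matching. Our bound and policy build on these two ideas.

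On the negative side, Papadimitriou et al. [18] and Teng and Yang [21] show that the optimal online matching policy is hard to approximate within some constant, under fixed-order and i.i.d. arrivals respectively. Sun et al. [19] show that offering a choice among large blocks of items defeats a natural linear program. Agrawal et al. [1] and Devanur et al. [5] give information-theoretic lower bounds in which the loss grows with the logarithm of the number of resources. These works do not identify the computational limit at large capacities.

Our contributions, under the assumptions of Section 2, are as follows.

1. For parallel flights, we prove that the linear program with gamma capacities gives an upper bound that is never weaker than the deterministic one.
2. We give a polynomial-time policy for parallel flights that collects a fraction $1-(\sigma+o(1))/\sqrt{2\pi c}$ of this bound as $c\to\infty$, where $\sigma=0.4737\ldots$.
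3. We prove that it is NP-hard to improve the constant $\sigma$.
4. For itineraries with up to $L$ legs, we prove that it is NP-hard to achieve a relative error of $(1-\epsilon)\sqrt{2\ln L/c}$ when $L$ is large and $c$ is large relative to $L$.

Both hardness results hold for random utility models with disjoint consideration sets of bounded size, for which static assortment problems can be solved by enumeration.

Section 2 sets up the model, and Section 3 reviews the deterministic linear program. Section 4 presents the new bound and Section 5 the policy. Section 6 constructs the hard instances, which Section 7 uses to prove the two lower bounds.

## 2. PROBLEM FORMULATION

Let $\mathcal L$ be the set of legs and $\mathcal J$ the set of itineraries. Leg $i$ has $c_i\ge c$ seats. Itinerary $j$ has fare $r_j\ge0$ and uses $a_{ij}\in\{0,1\}$ seats on leg $i$. Each itinerary uses at least one and at most $L$ legs. We refer to the case $L=1$ as *parallel flights*. A flight may carry any number of itineraries with different fares.

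Customers arrive over $[0,1]$ according to a Poisson process with constant rate. While the set $\mathcal S\subseteq\mathcal J$ is offered, itinerary $j$ sells at rate $P_j(\mathcal S)$, which is zero if $j\notin\mathcal S$. This is the limit of the model in [13] as the time periods shrink, and Appendix B carries our approximation and hardness results back to discrete time. Let $\mathcal O(x)$ be the collection of sets whose itineraries are all available when the remaining capacities are $x$. With $a_j=(a_{ij})_{i\in\mathcal L}$, the value functions satisfy $V_1=0$ and

$$-\frac{dV_t(x)}{dt}=\max_{\mathcal S\in\mathcal O(x)}\sum_{j\in\mathcal S}P_j(\mathcal S)\,[r_j+V_t(x-a_j)-V_t(x)].\tag{1}$$

We write $V^*$ for the optimal expected revenue. It is attained by a Markov policy.

We make two assumptions about the choice model.

- **Substitutability.** We have $P_j(\mathcal S)\ge P_j(\mathcal S')$ whenever $j\in\mathcal S\subseteq\mathcal S'$.
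- **Static tractability.** We can evaluate $P_j(\mathcal S)$ and maximize $\sum_ju_jP_j(\mathcal S)$ over $\mathcal S$, for any weights $u$, in polynomial time.

Every random utility model satisfies the first assumption, and the logit model in [13] satisfies both. In statements about running time, the capacities and the arrival rate are polynomially bounded. We ignore the rounding needed to sample from fixed probability distributions.

A class of instances is *hard to approximate within* $\rho$ if, for some $\rho'<\rho$, it is NP-hard to distinguish $V^*\ge v$ from $V^*\le\rho'v$ for a given $v$. In that case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm computes a bound $U$ with $\rho U\le V^*\le U$. In our hard instances, the revenue on every sample path is at most a constant multiple of $v$. A polynomial-time policy that earns $\rho V^*$ is therefore ruled out as well, since simulating it would distinguish the two cases.

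Let $\mathcal P$ be the convex hull of the vectors $P(\mathcal S)=(P_j(\mathcal S))_{j\in\mathcal J}$. The following lemma is known as sub-assortment sampling [8].

**LEMMA 1:** If $0\le y\le y'$ and $y'\in\mathcal P$, then $y$ is a convex combination of vectors $P(\mathcal S)$ with $\mathcal S$ contained in the support of $y$.

**PROOF:** By scaling each term in a representation of $y'$ coordinatewise, it suffices to treat $y'=P(\mathcal S)$. By substitutability, we may take $\mathcal S$ to be the support of $y$. If $y\neq0$, let $\theta=\min_{j\in\mathcal S}y_j/P_j(\mathcal S)$. Either $\theta=1$ and $y=P(\mathcal S)$, or $y=\theta P(\mathcal S)+(1-\theta)y''$, where $0\le y''\le P(\mathcal S)$ and $y''$ has smaller support. Induction completes the proof. □

Thus, by randomizing over offer sets, we can sell at any rates $y\in\mathcal P$ that are supported on the available itineraries.

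## 3. DETERMINISTIC LINEAR PROGRAM

For a vector $\xi\ge0$ of capacities, define

$$Z(\xi)=\max\Big\{\sum_{j}r_jy_j:\ y\in\mathcal P,\ \ \sum_ja_{ij}y_j\le\xi_i\quad\forall\, i\in\mathcal L\Big\}.\tag{2}$$

The function $Z$ is nondecreasing and concave. Separation for the dual of (2) is a static assortment problem, so (2) can be solved in polynomial time. The deterministic linear program uses $\xi_i=c_i$, and its value $Z_{LP}$ satisfies $V^*\le Z_{LP}$; see [9].

Throughout, *gamma with shape $c$* means a sum of $c$ independent exponential variables with mean one. For such a variable $\Gamma$, let

$$\beta(c)=\frac{\mathbb E\min\{\Gamma,c\}}{c}=1-\frac{e^{-c}c^c}{c!}\ge1-\frac1{\sqrt{2\pi c}}.$$

The inequality is asymptotically tight by Stirling's formula. The next proposition records the guarantee of the deterministic linear program, by a standard argument.

**PROPOSITION 2:** A polynomial-time policy earns at least $(1-\sqrt{2\ln(L+1)/c})\,Z_{LP}$. If $L=1$, then it earns at least $(1-1/\sqrt{2\pi c})\,Z_{LP}$.

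**PROOF:** Let $y$ solve the deterministic linear program, and sell each itinerary $j$ at rate $y_j$ while it is available. Equivalently, requests for the itineraries arrive as independent Poisson processes and are accepted when possible. Extend these processes beyond time one, and add dummy requests so that the total rate on leg $i$ is $c_i$. Let $T_i$ be the time of the $c_i$th request on leg $i$, so that $c_iT_i$ is gamma with shape $c_i$.

The expected sales of $j$ are at least $y_j\,\mathbb E\min\{1,\min_{i:a_{ij}=1}T_i\}$. If $L=1$, then this equals $y_j\beta(c_i)$. In general, for $\theta>0$ we have $\mathbb Ee^{\theta(1-T_i)}=e^\theta(1+\theta/c_i)^{-c_i}\le e^{\theta^2/(2c)}$. Jensen's inequality gives

$$\mathbb E\max\Big\{0,\max_{i:a_{ij}=1}(1-T_i)\Big\}\le\frac{\ln(L+1)}\theta+\frac\theta{2c},$$

and we minimize over $\theta$. □

On parallel flights, the worst-case ratio $V^*/Z_{LP}$ is no better than $\beta(c)$. Consider one flight with $c$ seats and $J$ itineraries with fare one. Customers arrive at rate $c$ and buy whenever something is offered. Then $V^*=c\beta(c)$ and $Z_{LP}=c$.

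The linear program in [13] does no better on this example. It requires the probability of offering an itinerary, plus the expected sales so far, to be at most $c$. Offering each singleton with probability $(1-1/(Jc))/J$ satisfies these constraints and has value $c-1/J$.

## 4. A LINEAR PROGRAM WITH RANDOM CAPACITIES

In this section and the next, we take $L=1$. Let $\boldsymbol\Gamma=(\Gamma_i)_{i\in\mathcal L}$ have independent components, with $\Gamma_i$ gamma with shape $c_i$. The bound that we propose is

$$Z_\Gamma=\mathbb E\,Z(\boldsymbol\Gamma).\tag{3}$$

**PROPOSITION 3:** On parallel flights, we have $V^*\le Z_\Gamma\le Z_{LP}$.

**PROOF:** The second inequality is Jensen's. For the first, fix an optimal Markov policy. Let $\mathcal S_t$ be the set that it offers at time $t$, and let $H_i(t)=\int_0^t\sum_ja_{ij}P_j(\mathcal S_s)\,ds$. Each sale reduces the inventory of exactly one flight. By the random time change representation [7, Chapter 6], we can therefore construct the inventory process so that the sales on flight $i$ by time $t$ equal $\Pi_i(H_i(t))$, where the $\Pi_i$ are independent unit rate Poisson processes.

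Let $\Gamma_i$ be the $c_i$th point of $\Pi_i$. Once $H_i$ reaches $\Gamma_i$, the flight is sold out and $H_i$ stops growing. Hence $H_i(1)\le\Gamma_i$. On every sample path, the vector $y=\int_0^1P(\mathcal S_t)\,dt$ is thus feasible for (2) with $\xi=\boldsymbol\Gamma$. It follows that $V^*=\mathbb E\sum_jr_jy_j\le\mathbb EZ(\boldsymbol\Gamma)$. □

In the example of Section 3, we have $Z_\Gamma=V^*$. Computing (3) requires only the column generation already used for the deterministic linear program. Indeed, concavity gives $Z(\boldsymbol\Gamma)\le Z_{LP}(1+\sum_i\Gamma_i/c_i)$, and Propositions 2 and 3 give $Z_\Gamma\ge Z_{LP}/2$. By Chebyshev's inequality, $O(|\mathcal L|^2/\epsilon^2)$ samples estimate $Z_\Gamma$ to relative error $\epsilon$ with probability at least $2/3$.

## 5. A CONTROL POLICY FROM THE LINEAR PROGRAM WITH RANDOM CAPACITIES

### 5.1. Pacing Rules

A *pacing rule* for flight $i$ is a counting process $N_i$ whose intensity $\nu_i(t)$ depends only on $t$, the past of $N_i$, and random numbers private to this flight. We call $N_i$ the *shadow sales*. The rule allows the flight to sell at rate at most

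$$\xi_i(t)=\nu_i(t)\,\mathbf 1(N_i(t-)<c_i).$$

Given a rule for each flight, our policy solves (2) with capacities $\xi(t)$ and sells at the optimal rates $y(t)$. It increments $N_i$ at every real sale on flight $i$. It also adds fictitious sales to $N_i$ at rate $\nu_i(t)-\sum_ja_{ij}y_j(t)$. Discarding capacity in order to control the distribution of the state is a familiar device in online matching; see, for example, [3].

**LEMMA 4:** The policy is feasible, the processes $\xi_i$ are independent across flights, and the expected revenue is $\int_0^1\mathbb EZ(\xi(t))\,dt$.

**PROOF:** Real sales on flight $i$ never exceed $N_i$ and occur only while $N_i<c_i$, so the policy is feasible. The process $N_i$ has intensity exactly $\nu_i(t)$, and different flights have no common jumps. These intensities determine the joint law, which is that of independent runs of the rules. Finally, revenue accrues at rate $Z(\xi(t))$. □

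Let $y(\boldsymbol\Gamma)$ be a measurable optimal solution of (2) with $\xi=\boldsymbol\Gamma$. Let $B_i=\mathbb E\sum_ja_{ij}r_jy_j(\boldsymbol\Gamma)$, so that $\sum_iB_i=Z_\Gamma$. The next lemma compares the revenue rate of the policy with these quantities.

**LEMMA 5:** Fix $t$. Suppose that, for each $i$, we can couple $\xi_i(t)$ with a variable $\Gamma_i$ that is gamma with shape $c_i$ and a Bernoulli variable $\chi_i$ with mean $\alpha_i(t)$, so that

$$\chi_i\text{ is independent of }\Gamma_i\qquad\text{and}\qquad\mathbb E\{\chi_i\Gamma_i\mid\xi_i(t)\}\le\xi_i(t).\tag{4}$$

Then $\mathbb EZ(\xi(t))\ge\sum_i\alpha_i(t)B_i$.

**PROOF:** Take the couplings to be independent across flights. For an itinerary $j$ on flight $i$, let $\bar y_j=\mathbb E\{\chi_iy_j(\boldsymbol\Gamma)\mid\xi(t)\}$. We have $\bar y\in\mathcal P$ by Lemma 1 and convexity. Moreover,

$$\sum_ja_{ij}\bar y_j\le\mathbb E\{\chi_i\Gamma_i\mid\xi(t)\}=\mathbb E\{\chi_i\Gamma_i\mid\xi_i(t)\}\le\xi_i(t),$$

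where the equality follows from independence across flights. Thus $\bar y$ is feasible for (2) with capacities $\xi(t)$. Since $\chi_i$ is independent of the whole vector $\boldsymbol\Gamma$, the expected objective value of $\bar y$ is $\sum_i\alpha_i(t)B_i$. □

The constant rule $\nu_i=c_i$ satisfies (4) with $\chi_i=\mathbf 1(N_i(t-)<c_i)$ and an independent $\Gamma_i$. It gives $\int_0^1\alpha_i(t)\,dt=\beta(c_i)$. However, (4) also permits the rate itself to have roughly a gamma distribution. We can then assign high rates when sales are behind schedule and low rates when they are ahead.

### 5.2. A Rule with Feedback

We describe the rule for a flight with $c$ seats and drop its index. Fix an integer $K$. Let $t^*=1-c^{-1/4}$ and $t_k=kt^*/K$. At time $t_k$, for $k=0,\ldots,K-1$, having observed $N(t_k)=n$, set

$$U_k=\mathbb P(N(t_k)>n)+U'_k\,\mathbb P(N(t_k)=n),$$

where $U'_k$ is an independent uniform variable on $[0,1]$. The probabilities refer to the law of the rule itself, which is already defined up to time $t_k$. The variable $U_k$ is uniform, and it is large when sales are low. Let $G_k$ be the $U_k$-quantile of the gamma distribution with shape $c$. The rule is

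$$\nu(t)=G_k+1\quad\text{for }t\in(t_k,t_{k+1}],\qquad\nu(t)=c\quad\text{for }t\in(t^*,1].\tag{5}$$

It does not depend on the fares or the choice model.

The constant in our results comes from the following lemma. We use the first recursion for the policy and the second for the lower bound. Let $\sigma=0.4737\ldots$ be the root in $(0,1/2)$ of $1-2\sigma=e^{-2-2\sigma}$.

**LEMMA 6:** Let $\delta=1/K$, $\bar s_0=\underline s_0=0$, and

$$\bar s_{k+1}=\sqrt{(\bar s_k-\delta)^2+\delta},\qquad\underline s_{k+1}=\sqrt{\underline s_k^2+\delta}-\delta.$$

Then $\bar s_K\to\sigma$ and $\underline s_K\to\sigma$ as $K\to\infty$.

**PROOF:** Both sequences are nonnegative. In either case, the squares $v_k$ satisfy $v_k\le2$ and $v_{k+1}-v_k=\delta(1-2\sqrt{v_k})+O(\delta^{3/2})$. Their linear interpolations are therefore equicontinuous, and every limit solves $v'=1-2\sqrt v$ with $v(0)=0$. The solution is unique because the right side is decreasing in $v$. It is given by $t=-\sqrt v-\frac12\ln(1-2\sqrt v)$, and so $v(1)=\sigma^2$. □

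**THEOREM 7:** For every $\epsilon>0$ and every sufficiently large fixed $c$, there is a polynomial-time policy for parallel flights with capacities at least $c$ whose expected revenue is at least

$$\Big(1-\frac{\sigma+\epsilon}{\sqrt{2\pi c}}\Big)Z_\Gamma.$$

In particular, the same fraction of $V^*$ is collected, and $Z_\Gamma$ approximates $V^*$ within this factor.

**PROOF:** Fix $K$ with $\bar s_K<\sigma+\epsilon/2$. We analyze rule (5) for one flight as its capacity $c$ grows. Let $\chi=\mathbf 1(N(t-)<c)$ and $\alpha(t)=\mathbb E\chi$.

*Early sellouts are rare.* Except with probability $e^{-\Omega(c^{1/3})}$, every $G_k+1$ is at most $c+c^{2/3}$. On that event, $N(t^*)$ is dominated by a Poisson variable with mean $(c+c^{2/3})t^*\le c-c^{3/4}/2$. Hence

$$\mathbb P(N(t^*)\ge c)\le e^{-\Omega(c^{1/3})}.\tag{6}$$

*Condition (4) holds.* For $t>t^*$, take $\Gamma$ independent of everything else. For $t\in(t_k,t_{k+1}]$, define $\Gamma$ as follows. If $\chi=0$, draw a fresh gamma variable. If $\chi=1$, set $\Gamma=G_k$ with probability $\alpha(t)$, and otherwise draw $\Gamma$ from the law of $G_k$ given $\chi=0$. Given either value of $\chi$, the variable $\Gamma$ is gamma with shape $c$, so it is independent of $\chi$. Furthermore,

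$$\mathbb E\{\chi\Gamma\mid\chi,G_k\}=\chi\big(\alpha(t)G_k+\mathbb E\{G_k(1-\chi)\}\big)\le\chi(G_k+1)=\xi(t),$$

where the inequality holds for large $c$ by (6) and the Cauchy–Schwarz inequality.

*The loss.* After $t^*$, the process $N$ has intensity $c$. In total, it has $(N(1)-c)^+$ points beyond its $c$th. Therefore

$$1-\int_0^1\alpha(t)\,dt\le\mathbb P(N(t^*)\ge c)+\frac{\mathbb E(N(1)-c)^+}c.\tag{7}$$

Let $Y_k=(ct_k-N(t_k))/\sqrt c$, and let $\zeta$ be standard normal. We claim that $Y_k$ converges in distribution to $\bar s_k\zeta$, with bounded second moments. This is clear for $k=0$. Suppose that it holds for $k$. Both $Y_k$ and $G_k$ are quantile functions evaluated at $U_k$, so the pair $(Y_k,(G_k-c)/\sqrt c)$ converges to $(\bar s_k\zeta,\zeta)$. We have

$$Y_{k+1}=Y_k-\frac{t^*}K\cdot\frac{G_k+1-c}{\sqrt c}-\frac{M_k}{\sqrt c},$$

where, given the past, $M_k$ is a centered Poisson variable with variance $(G_k+1)t^*/K$. The last term converges to an independent normal variable with variance $1/K$. The limiting variance is thus $(\bar s_k-1/K)^2+1/K$, and second moments stay bounded by Minkowski's inequality. This proves the claim.

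The interval $(t^*,1]$ adds variance $c^{-1/4}$ on this scale. By (6) and (7), we obtain

$$\int_0^1\alpha(t)\,dt\ge1-\frac{\bar s_K+o(1)}{\sqrt{2\pi c}}.$$

Now use rule (5), with the flight's own capacity, on each flight with $c\le c_i<5c$. Use the constant rule on the others, for which $\beta(c_i)\ge1-1/\sqrt{10\pi c}$ and $1/\sqrt5<\sigma$. Lemmas 4 and 5 give the revenue guarantee. Only finitely many versions of (5) are needed for fixed $c$. The policy re-solves (2) only at the times $t_k$ and when shadow sales reach a capacity, so it runs in polynomial time. □

The dual variables in (2) provide bid prices that change with the time and the shadow sales. A few updates capture most of the gain. With five segments, as in the experiments of [13], the constant is already $\bar s_5<0.59$.

## 6. A FAMILY OF HARD PROBLEM INSTANCES

Both lower bounds use one reduction. It starts from the theorem of Chan [4] that a constraint satisfaction problem is approximation resistant if its predicate is a balanced pairwise independent subgroup. The affine functions on a finite field form such a subgroup, which gives the following special case.

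**PROPOSITION 8 (Chan [4]):** Let $q\ge4$ be a power of two. Consider a list $\mathcal E$ of constraints. Each constraint $e$ specifies distinct variables $v_{ez}$ and shifts $s_{ez}\in\mathbb F_q$, indexed by $z\in\mathbb F_q$. An assignment $f$ of values in $\mathbb F_q$ satisfies $e$ if $z\mapsto f(v_{ez})-s_{ez}$ is affine. It is NP-hard to distinguish the *yes case*, in which some assignment satisfies a fraction $1-1/q$ of the constraints, from the *no case*, in which none satisfies more than a fraction $2q^{2-q}$.

### 6.1. Construction

A *template* is a finite set of legs, each with $c$ seats, together with a list $\mathcal B$ of nonempty sets of legs called *bundles*. The list is partitioned into $R$ *families* of equal size, where $R$ divides $q$. We associate a family with each label $\ell\in\mathbb F_q$, using each family $q/R$ times. The construction also takes positive rational parameters $\Delta,p_1,\ldots,p_n$. We put $M=q^2$ and $H=q^5$.

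**Legs and fares.** Let $\deg(v)$ be the number of constraints containing variable $v$. For each $v$ and each $h=1,\ldots,H$, create $\deg(v)M^{H-h}$ disjoint copies of the template. Give every bundle $b$ in these copies the weight $w_b=M^h$. Every itinerary will use the legs of one bundle $b$ and have fare $w_b$. The total weight of all bundles is

$$W=q\,|\mathcal E|\,HM^H|\mathcal B|.$$

For a set $A$ of bundles, let $\bar w(A)=\sum_{b\in A}w_b/W$. The *pool* $(v,\ell)$ consists of the bundles from the family of label $\ell$ in all copies belonging to $v$.

**Segments.** Consider the following random experiment. Choose $e\in\mathcal E$ uniformly. Independently for each $(z,\ell)\in\mathbb F_q^2$, choose a bundle $\iota(z,\ell)$ from the pool $(v_{ez},\ell+s_{ez})$, with probability proportional to weight. Write $\Pr(e,\iota)$ for the probability of an outcome.

An outcome is *proper* if its $q^2$ weights are distinct. Each weight is uniform over $H$ values, so an outcome is improper with probability at most $q^4/H=1/q$. A *line* of the outcome is a set $\{\iota(z,\phi(z)):z\in\mathbb F_q\}$ with $\phi$ affine. There are $q^2$ lines.

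For each proper outcome and each *class* $k=1,\ldots,n$, create a customer segment. A *menu* of this segment is a subset of one of its lines with at most $p_kq$ bundles. The segment has its own itinerary $(F,b)$ for every menu $F$ and every $b\in F$.

**Customers.** The segment has one stream of customers for each of its $q^2$ bundles $b$, arriving at rate

$$\Pr(e,\iota)\,\frac{\Delta W}{q\,w_b}.\tag{8}$$

These customers buy the first offered itinerary on the following list, and leave if none is offered:

1. the itineraries $(F,b')$ with $w_{b'}<w_b$ and $b\notin F$, in any fixed order;
2. the itineraries $(F,b)$, in any fixed order.

We call a purchase of the first kind *diverted* and one of the second kind *direct*. The use of geometrically spaced fares to make diverted sales negligible follows Aouad et al. [2].

This is a ranking-based, and hence random utility, choice model. For a fixed template and fixed parameters, the instance has polynomial size and each segment has a bounded number of itineraries. Both assumptions of Section 2 therefore hold.

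### 6.2. Sales Rates in the Two Cases

Let $\lambda_b(\mathcal S)$ be the total sales rate of the itineraries on bundle $b$ when $\mathcal S$ is offered. The next lemma shows that, in the no case, no offer set can concentrate demand on any set of bundles beyond what the menu sizes allow.

**LEMMA 9:** There are numbers $\epsilon_q\to0$, depending only on $q$, such that in the no case, for every offer set $\mathcal S$ and every set $A$ of bundles,

$$\sum_{b\in A}\frac{w_b}W\lambda_b(\mathcal S)\le\Delta\sum_{k=1}^n\min\{\bar w(A),p_k\}+n\Delta\epsilon_q.$$

**PROOF:** Fix a segment. We first show that the bundles with direct purchases all lie in one menu. Let $(F,b')$ be an offered itinerary of the segment with the smallest weight. Suppose that the stream of $b$ makes direct purchases. If $b=b'$, then $b\in F$. Otherwise $w_b>w_{b'}$, and $b\notin F$ would cause the stream to be diverted. So $b\in F$ in either case.

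By (8), each stream with direct purchases contributes $\Pr(e,\iota)\Delta/q$ to the left side if its bundle is in $A$. In Appendix A, we show that in the no case

$$\mathbb E\max_{\text{lines}}\frac{|A\cap\text{line}|}q\le\bar w(A)+\epsilon'_q,\tag{9}$$

where the expectation is over the experiment and $\epsilon_q'\to0$ depends only on $q$. The direct purchases of class $k$ thus contribute at most $\Delta\min\{\bar w(A)+\epsilon'_q,p_k\}$.

A diverted stream buys a bundle whose weight is smaller than its own by a factor of at least $M$. Since a segment has $q^2$ streams, the diverted purchases of a class contribute at most $\Delta q/M=\Delta/q$. We take $\epsilon_q=\epsilon'_q+1/q$. □

In the yes case, demand can be concentrated. Fix an assignment $f$ as in Proposition 8. For $s\in\mathbb F_q$, let $\mathcal G_s$ be the union over $v$ of the pools $(v,f(v)+s)$.

**LEMMA 10:** In the yes case, fix a class $k$ and $s\in\mathbb F_q$. Let $A$ contain each bundle of $\mathcal G_s$ independently with probability $\alpha$. There is a vector $y(A)\in\mathcal P$ that sells only itineraries of class $k$ on bundles in $A$, sells each bundle at rate at most $R\Delta$, and satisfies

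$$\mathbb E\sum_jr_jy_j(A)\ge\Delta W\Big[\alpha-\frac2q-\mathbb P(\mathrm{Bin}(q,\alpha)>p_kq)\Big].$$

A sum of such vectors for distinct classes also lies in $\mathcal P$.

**PROOF:** Consider a segment of class $k$ whose constraint $e$ is satisfied. The function $\phi(z)=f(v_{ez})-s_{ez}+s$ is affine, and its line lies in $\mathcal G_s$. Let $F$ be the intersection of this line with $A$. If $|F|\le p_kq$, offer the itineraries $(F,b)$ for $b\in F$. Offer nothing to the other segments. The streams of the bundles in $F$ then make direct purchases.

Let $y(A)$ be the vector of direct purchase rates, which lies in $\mathcal P$ by Lemma 1. Since different classes have disjoint itineraries and customers, the same holds for a sum over classes.

A bundle $b$ in the pool $(v,f(v)+s)$ is drawn at the position used by this line with probability

$$\frac{\deg(v)}{|\mathcal E|}\cdot\frac{w_b}{\deg(v)HM^H|\mathcal B|/R}=\frac{qRw_b}W.$$

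By (8), it sells at rate at most $R\Delta$. Finally, a segment that is offered $F$ yields revenue at rate $\Pr(e,\iota)\Delta W|F|/q$, and $|F|$ is binomial with parameters $q$ and $\alpha$. Unsatisfied constraints and improper outcomes each have probability at most $1/q$, which gives the bound. □

## 7. LIMITS OF REFINEMENT

In both proofs below, we generate the sales of a Markov policy by thinning. Each bundle has an independent unit rate Poisson point process on $[0,1]\times[0,\infty)$. A point at time $t$ is a sale if its height is below the current sales rate of that bundle.

### 7.1. Parallel Flights

The next theorem shows that the constant in Theorem 7 is optimal.

**THEOREM 11:** For every $\epsilon>0$ and every sufficiently large fixed $c$, parallel flights with all capacities equal to $c$ are hard to approximate within

$$1-\frac{\sigma-\epsilon}{\sqrt{2\pi c}}.$$

This holds for ranking-based choice with disjoint consideration sets of bounded size, even if all itineraries on a flight have the same fare.

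**PROOF:** Let the template consist of $q$ legs, each forming its own bundle and its own family. Then $R=q$, and we identify bundles with flights. Let $\Gamma$ be gamma with shape $c$. Take $\Delta=1$ and $n=2c$, and choose $p_k$ with

$$1/n\le p_k-\mathbb P(\Gamma>k-1)\le2/n.$$

We take $q$ large in terms of $c$.

*The yes case.* The sets $\mathcal G_s$ partition the flights into $q$ groups, which we number $1,\ldots,q$. Divide the horizon into $q$ equal slots. For $g\le q-n+1$, give the flights of group $g$ the pacing rule with intensity $q$ during slots $g,\ldots,g+n-1$ and zero otherwise. The remaining flights have intensity zero.

During slot $g+k-1$, we serve group $g$ with class $k$. No class serves two groups at once. In this slot, the flights of the group have shadow sales below $c$ independently with probability $\alpha=\mathbb P(\Gamma>\theta)$, where $\theta$ moves linearly from $k-1$ to $k$. In particular, $\alpha\le p_k-1/n$.

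Apply Lemma 10 to these flights. It sells each at rate at most $q$, so the sum of the vectors over the classes is feasible for (2) with capacities $\xi(t)$. Lemma 4 and Hoeffding's inequality give

$$\frac{V^*}W\ge\Big(1-\frac{n-1}q\Big)\mathbb E\min\{\Gamma,2c\}-n\Big(\frac2q+e^{-2q/n^2}\Big)\ge c-1,\tag{10}$$

where the last step holds for large $q$ because $\mathbb E(\Gamma-2c)^+\le\mathrm{Var}(\Gamma)/(4c)=1/4$.

*The no case.* Run an optimal Markov policy. Independently, choose one flight with probability proportional to its weight. Let $N(t)$ be its sales and $\lambda(t)$ its sales rate. Then $V^*=W\,\mathbb EN(1)$.

Take $q$ so large that $n\epsilon_q\le1$. For a set $A$ with $\bar w(A)=a$, the right side in Lemma 9 is at most $\int_0^\infty\min\{a,\mathbb P(\Gamma>\theta)\}\,d\theta+4$. For $\eta\ge0$, the integral is at most $a\eta+\mathbb E(\Gamma-\eta)^+$. Applying the lemma to the flights whose sales rate exceeds $\eta$ yields

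$$\mathbb E(\lambda(t)-\eta)^+\le\mathbb E(\Gamma-\eta)^++4.\tag{11}$$

For $\eta<0$, the same inequality follows by applying the lemma to all flights.

We show that (11) forces unsold seats. We may assume that $c-\mathbb EN(1)\le\sqrt c$, since otherwise the bound (14) below already holds. Then (11) with $\eta=c$ gives

$$\mathbb E\int_0^1|\lambda(t)-c|\,dt=2\,\mathbb E\int_0^1(\lambda(t)-c)^+dt+c-\mathbb EN(1)=O(\sqrt c).\tag{12}$$

Fix $K\ge2$, let $\delta=1/K$, and put $Y_k=(ck\delta-N(k\delta))/\sqrt c$. Let $\zeta$ be standard normal and $\Psi(u)=\mathbb E(\zeta-u)^+$. We claim that

$$\mathbb E(Y_k-\theta)^+\ge\mathbb E(\underline s_k\zeta-\theta)^+-o(1)\qquad\forall\,\theta\in\mathbb R,\tag{13}$$

where the error tends to zero as $c\to\infty$, uniformly in $\theta$ and in the instance. For $k=0$, equality holds with no error.

Suppose that (13) holds for $k$. Let $\Pi$ be the number of points of the chosen flight with time in $(k\delta,(k+1)\delta]$ and height below $c$. It is Poisson with mean $c\delta$ and independent of $Y_k$. We can write $Y_{k+1}=Y'-D-E$, where

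$$Y'=Y_k+\frac{c\delta-\Pi}{\sqrt c},\qquad D=\int_{k\delta}^{(k+1)\delta}\frac{\lambda(t)-c}{\sqrt c}\,dt.$$

Here $\sqrt c\,E$ is the compensated signed count of the points with heights between $c$ and $\lambda(t)$. Its second moment is $O(\sqrt c)$ by (12), so $\mathbb E|E|=o(1)$.

The standardized Poisson and gamma distributions converge to the normal distribution in Wasserstein distance. Let $s'=\sqrt{\underline s_k^2+\delta}$. Conditioning on $\Pi$ and using (13) gives

$$\mathbb E(Y'-s'u)^+\ge s'\Psi(u)-o(1),$$

uniformly in $u$. Jensen's inequality and (11) give, also uniformly in $u$,

$$\mathbb E(D-\delta u)^+\le\delta\Psi(u)+o(1).$$

Since $\underline s_{k+1}=s'-\delta>0$, subadditivity of the positive part implies that

$$\mathbb E(Y_{k+1}-\underline s_{k+1}u)^+\ge\mathbb E(Y'-s'u)^+-\mathbb E(D-\delta u)^+-\mathbb E|E|\ge\underline s_{k+1}\Psi(u)-o(1).$$

This is (13) for $k+1$. Note that we made no assumption about the dependence between $D$ and $Y'$.

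Finally, $Y_K\ge0$ because sales cannot exceed capacity. Taking $\theta=0$ in (13) gives

$$\frac{V^*}W=c-\sqrt c\;\mathbb EY_K\le c-(\underline s_K-o(1))\sqrt{\frac c{2\pi}}.\tag{14}$$

By Lemma 6, we can choose $K$ with $\underline s_K>\sigma-\epsilon/2$. Comparing (10) and (14) proves the theorem. □

### 7.2. Networks with Long Itineraries

On a network, the reduction can hide a partition of the legs into disjoint bundles. A seller who knows the partition faces parallel flights. Otherwise, every itinerary is exposed to the fluctuations on all of its legs. The next theorem shows that the resulting loss matches Proposition 2.

**THEOREM 12:** For every $\epsilon>0$, there is an $L_0$ with the following property. For every $L\ge L_0$ and every fixed $c$ that is sufficiently large in terms of $L$ and $\epsilon$, networks with all capacities equal to $c$ and at most $L$ legs per itinerary are hard to approximate within

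$$1-(1-\epsilon)\sqrt{\frac{2\ln L}c}.$$

This holds for ranking-based choice with disjoint consideration sets of bounded size.

**PROOF:** Fix a small $\gamma>0$ and a large power of two $m$. Choose $d$ with $m^{d-1}\le L<m^d$, and let $R=m^d$. The legs of the template are the points of $\mathbb F_m^d$. For each nonzero $k\in\mathbb F_m^d$, the $m$ parallel hyperplanes $\{i:k\cdot i=z\}$, $z\in\mathbb F_m$, form a family of bundles. We add one extra family that repeats one of these. There are then $R$ families and $mR$ bundles, and each bundle has $m^{d-1}\le L$ legs.

Take $n=1$, $p_1=1$ and $\Delta=c/R$, and take $q$ large in terms of $c$ and $R$. Let $W_0=W/(mR)$ be the sum of the weights of the template copies, counting each copy once.

*The yes case.* The bundles of $\mathcal G_0$ are pairwise disjoint. Keeping only their itineraries gives a problem with parallel flights. Use the constant pacing rule $\nu=c=R\Delta$. Lemmas 4 and 10 give, for large $q$,

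$$V^*\ge\Delta W\big(\beta(c)-2/q\big)\ge mW_0\big(c\beta(c)-1\big).\tag{15}$$

*The no case.* Applying Lemma 9 to the bundles whose sales rate exceeds $\Delta$ gives

$$\sum_bw_b(\lambda_b(\mathcal S)-\Delta)^+\le W\Delta\epsilon_q\le mW_0$$

for large $q$. So the points with height above $\Delta$ yield an expected revenue of at most $mW_0$. The numbers $N_b$ of points with height below $\Delta$ are independent Poisson variables with mean $\Delta$. Therefore

$$V^*\le W_0(\mathbb E\Phi+m),\qquad\Phi=\max\Big\{\sum_{b\in\mathcal B}y_b:\ 0\le y_b\le N_b,\ \ \sum_{b\ni i}y_b\le c\quad\forall\,i\Big\}.\tag{16}$$

To bound $\Phi$, let $\pi$ be a probability distribution on the legs of the template, and put $\theta_b=m\pi(b)-1$. These numbers sum to zero over each family. Let $\Theta$ be the set of vectors of this form with $\theta_b\le\gamma$ for all $b$. It contains zero, which corresponds to the uniform distribution.

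Averaging the capacity constraints with respect to $\pi$ gives $\sum_b(1+\theta_b)y_b\le mc$. For $\theta\in\Theta$, it follows that

$$(1+\gamma)\sum_by_b\le mc+\sum_b(\gamma-\theta_b)N_b.$$

We have $\mathbb E\sum_bN_b=mc$, and $g(u)=\max_{\theta\in\Theta}\sum_b\theta_bu_b$ is Lipschitz. By the central limit theorem, as $c\to\infty$,

$$\mathbb E\Phi\le mc-\frac{\sqrt{c/R}}{1+\gamma}\,\big(\mathbb Eg(\zeta)-o(1)\big),\tag{17}$$

where the $\zeta_b$ are independent standard normal variables.

It remains to bound $\mathbb Eg(\zeta)$ from below. Write $\zeta_{kz}$ for the variable of the hyperplane $\{i:k\cdot i=z\}$, and $\bar\zeta_k$ for its average over $z$. For each leg $i$, let

$$X_i=\sum_{k\ne0}(\zeta_{k,\,k\cdot i}-\bar\zeta_k).$$

Two distinct points lie in a common hyperplane for exactly $R/m-1$ nonzero values of $k$. Hence $X_i$ has variance $(R-1)(1-1/m)$, and distinct $X_i$ have covariance $-(1-1/m)$. The vector $X$ is thus distributed as $\sqrt{R(1-1/m)}$ times a vector of $R$ independent standard normal variables with their sample mean subtracted.

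Let $\pi$ be uniform on the $d^2$ legs with the largest $X_i$. By exchangeability, these legs form a uniformly random subset, independent of the sorted values of $X$. By Hoeffding's inequality for sampling without replacement, the corresponding $\theta$ lies outside $\Theta$ with probability at most $mR\,e^{-2d^2\gamma^2/m^2}$. This tends to zero as $d\to\infty$. Use this $\theta$ when it lies in $\Theta$, and zero otherwise.

The extra family contributes zero in expectation to $\sum_b\theta_b\zeta_b$, because its variables are independent of $X$. The other families contribute $m\sum_i\pi_iX_i$. The expected average of the largest $d^2$ among $R$ independent standard normal variables is at least the expected maximum of $\lfloor R/d^2\rfloor$ of them, which is $(1-o(1))\sqrt{2\ln R}$. Therefore, as $d\to\infty$,

$$\mathbb Eg(\zeta)\ge(1-o(1))\,m\sqrt{R(1-1/m)}\,\sqrt{2\ln R}.$$

Choose $\gamma$ small, $m$ large, then $L$ large, and finally $c$ large. Since $R>L$, inequalities (16) and (17) give

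$$V^*\le mW_0\,c\,\Big(1-\big(1-\tfrac\epsilon2\big)\sqrt{2\ln L/c}\Big).$$

By (15), the value in the yes case is at least $mW_0c\,(1-1/\sqrt c)$ for large $c$. When $L$ is large enough that $\frac\epsilon2\sqrt{2\ln L}>2$, the ratio of the two values is below the stated threshold for large $c$. □

## 8. CONCLUSIONS

Under stationary arrivals and substitutable choice with a tractable static problem, we found the leading term of the best polynomial-time error in two cases, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On parallel flights, it is $\sigma/\sqrt{2\pi c}\approx0.189/\sqrt c$, compared with $0.399/\sqrt c$ for the deterministic linear program and for the refinement in [13]. The linear program with gamma capacities attains it, as does a policy that re-solves the deterministic linear program with feedback in its right side. On networks with long itineraries, it is $\sqrt{2\ln L/c}$, which the deterministic linear program already attains. The lower bounds apply to every polynomial-time method, including any based on Lagrangian relaxation or value function approximation.

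These results are asymptotic and concern the worst case. We do not determine the exact threshold for a fixed capacity, or the leading constant for a fixed $L\ge2$. The case $L=2$, which covers hub-and-spoke networks, is the natural next one. The hard instances have many flights and ranking-based choice, so better guarantees may hold for small networks or for the logit model. We have not tested the policy computationally.

## APPENDIX A

### Proof of Inequality (9)

Let $a_v(\ell)$ be the fraction of the weight of pool $(v,\ell)$ that lies in $A$. Let $\bar a_v$ be its average over $\ell$, and put $g_v(\ell)=a_v(\ell)-\bar a_v\in[-1,1]$. The total weight belonging to $v$ is proportional to $\deg(v)$, so

$$\mathbb E_e\,\frac1q\sum_z\bar a_{v_{ez}}=\bar w(A).\tag{18}$$

Given $e$, the number of bundles of $A$ on the line of $\phi$ is a sum of $q$ independent Bernoulli variables. Its mean is $\sum_z\bar a_{v_{ez}}+Q_e(\phi)$, where

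$$Q_e(\phi)=\sum_zg_{v_{ez}}(\phi(z)+s_{ez}).$$

By Hoeffding's lemma, the expected maximum over the $q^2$ lines of the deviation from the mean is at most $\sqrt{q\ln q}$.

To bound $Q_e$, let $\kappa=q^{-1/2}\le1/2$. Assign to each variable $v$, independently, the value $\ell$ with probability $(1+\kappa g_v(\ell))/q$. In the no case, the expected fraction of satisfied constraints is at most $2q^{2-q}$. That is,

$$\mathbb E_e\sum_{\phi\text{ affine}}\ \prod_z\big(1+\kappa\, g_{v_{ez}}(\phi(z)+s_{ez})\big)\le2q^2.$$

Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the product for $\phi$ is at least $\exp(\kappa Q_e(\phi)-1)$. Jensen's inequality then gives

$$\mathbb E_e\max_\phi Q_e(\phi)\le\sqrt q\,\big(1+\ln(2q^2)\big).$$

Together with (18), this proves (9) with $\epsilon'_q=(1+\ln(2q^2)+\sqrt{\ln q})/\sqrt q$. □

## APPENDIX B

### Discrete Time

In the model of [13], there are $\tau$ periods. A period without an arrival can be treated as a customer who buys nothing. Let $V^{(\tau)}$ be the optimal revenue in this model. Let $V(\mu)$ be the optimal revenue with the same choice probabilities and Poisson arrivals of rate $\mu$. Put $\mu_\pm=\tau\pm\lceil\tau^{2/3}\rceil$. We use three facts.

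First, $(\mu'/\mu)V(\mu)\le V(\mu')\le V(\mu)$ for $\mu'\le\mu$. For the upper bound, ignore some customers. For the lower bound, add simulated customers and let their purchases consume capacity.

Second, $V(\mu_+)\ge\mathbb P(\mathrm{Poisson}(\mu_+)\ge\tau)\,V^{(\tau)}$. This follows by applying an optimal discrete time policy to the first $\tau$ customers.

Third, a policy for rate $\mu_-$ can be run in discrete time by simulating the arrival times. It loses only the revenue earned after the $\tau$th arrival. Given the history up to that arrival, this revenue has expectation at most $V(\mu_-)$. The loss is therefore at most $\mathbb P(\mathrm{Poisson}(\mu_-)\ge\tau)\,V(\mu_-)$.

By Chebyshev's inequality, $V^{(\tau)}=(1+O(\tau^{-1/3}))V(\tau)$ uniformly over instances. Approximation guarantees for bounds and policies thus transfer with an error of $O(\tau^{-1/3})$. For fixed $c$ and $\epsilon$, this error is negligible once $\tau$ exceeds a constant. Below that constant, only polynomially many states are reachable, and the dynamic program can be solved exactly with one static assortment problem per state.

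For the hard instances, we add customers who buy nothing until the arrival rate is a sufficiently large integer $\tau$. The approximation ratio relative to the optimal revenue in Theorem 7, and the hardness results in Theorems 11 and 12, therefore hold in discrete time as well.
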